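\documentclass[onecolumn,aps,nofootinbib,tightenlines,12pt,pra]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Stein's Lemma for Adaptive Discrimination of Classical-Quantum Channels\\Can Have a Third-Order Term of Order $n^{1/6}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By the strong Stein's lemma of Wilde, Berta, Hirche, and Kaur, the optimal type~II error exponent for adaptively discriminating two classical-quantum channels is the largest relative entropy of their outputs. We carry this result two orders further, for finite input alphabets, finite-dimensional outputs, a finite exponent, and any fixed type~I error. First, the $\sqrt n$ term for $n$ channel uses is an explicit function of the smallest and largest relative entropy variances $V_-$ and $V_+$ among the optimal input letters. Second, the remainder is $O(\log^3 n)$ unless $0<V_-<V_+$ and one of these two variances is attained only by optimal letters with noncommuting outputs. Third, in that remaining case the remainder is negative and of exact order $n^{1/6}$. Such a term occurs neither for quantum states nor for classical channels. It is the cost of the measurements that feedback requires, and no amount of quantum memory removes it. The converse rests on an operator form of amortization with an additional term for noncommuting outputs.
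\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

When $n$ copies of two quantum states are tested at type~I error $\varepsilon$, the optimal type~II error probability $\beta_n$ satisfies $-\log\beta_n=nD+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(\log n)$ \cite{HP91,ON00,TH13,Li14}. Here $D$ is the relative entropy, assumed finite, $V$ is its variance, and $\Phi$ is the standard normal distribution function. The classical distributions that Nussbaum and Szko\l a associate with the states \cite{NS09} obey the same expansion. At this precision, noncommutativity is invisible.

For channels, each input can depend on the earlier outputs. Hayashi proved that this does not improve the Stein exponent of classical channels \cite{Hay09}. Wilde, Berta, Hirche, and Kaur used amortized divergences to obtain the corresponding strong Stein's lemma for classical-quantum channels $x\mapsto\nu_x$ and $x\mapsto\mu_x$ \cite{WBHK}: for every $\varepsilon\in(0,1)$,
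\begin{equation}\label{eq:first}
-\log\beta_n=nD+o(n),\qquad D=\max_xD(\nu_x\|\mu_x).
\end{equation}
Salek, Hayashi, and Winter later found the Hoeffding and Chernoff exponents of these channels \cite{SHW22}. For general channels, the Stein exponent at vanishing error is a regularized relative entropy \cite{WW19,FFRS20}, and the strong converse exponent is known \cite{FF21}. The strong converse itself was proved in 2026 \cite{GJL26,WY26,SS26,ZW26}. These results determine the term that is linear in $n$.

Here we determine the next term in \eqref{eq:first} and classify the remainder. We assume a finite alphabet, finite-dimensional outputs, and $D<\infty$. Let $V_-$ and $V_+$ be the extreme variances among the letters attaining $D$. Theorem~\ref{thm:main} states that
\begin{equation}
-\log\beta_n=nD+a\sqrt n+\cR_n,
\end{equation}
with $a$ an explicit function of $\varepsilon$, $V_-$, and $V_+$. If $0<V_-<V_+$ and, for at least one of these two variances, every optimal letter attaining it has $[\nu_x,\mu_x]\neq0$, then
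\begin{equation}
\cR_n=-\Theta(n^{1/6}).
\end{equation}
In all other cases $\cR_n=O(\log^3n)$, and $\cR_n=O(\log n)$ if $V_-=V_+$. In particular, the $n^{1/6}$ term requires at least two optimal letters. When it occurs, the quantum channels are harder to discriminate than their Nussbaum-Szko\l a counterparts, by a factor $e^{\Theta(n^{1/6})}$ in $\beta_n$.

The mechanism behind the $\sqrt n$ term is known. One uses a high-variance letter while the log-likelihood ratio is behind its target, and a low-variance letter while it is ahead. This is McNamara's controlled diffusion \cite{McN83}, which Wagner, Shende, and Altu\u g brought to feedback coding as timid/bold coding \cite{WSA20}. Our main contribution is the order of the quantum cost of such feedback. A heuristic explains the exponent. Tracking the log-likelihood ratio to precision $\delta$ takes about $\sqrt n/\delta$ measurements, each of which destroys a constant amount of distinguishability. The imprecision of the control costs $\delta^2/\sqrt n$. The two losses balance at $\delta=n^{1/3}$.

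Several of our tools have precedents. The basic converse uses Petz's quasi-entropies \cite{Petz86} and the variational formula for the parallel sum \cite{PW75}. Resolvent remainders, which we use to strengthen it, appear in the stability analysis of data processing by Carlen and Vershynina \cite{CV20}. The strengthened inequality can be viewed as a version, with quantum memory, of the strict gap between measured and quantum relative entropy \cite{BFT17}. Our final test adapts Li's test \cite{Li14}. The intermediate measurements use irreducible representations, following Hayashi \cite{Hay02}, together with a highest-weight estimate of the kind used by Kahn and Gu\c t\u a \cite{KG09}.

Sections~\ref{sec:notation} and~\ref{sec:setting} fix the notation and the setting. Section~\ref{sec:amort} develops two amortization inequalities, and Section~\ref{sec:converse} derives converse bounds from them. Section~\ref{sec:main} contains the main theorem and the matching strategies. Consequences and an example follow in Section~\ref{sec:examples}, and open problems in Section~\ref{sec:conclusion}.

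\section{Notation}\label{sec:notation}

\subsection{Setup}

Hilbert spaces are finite-dimensional and logarithms are natural. We fix $\varepsilon\in(0,1)$, a finite alphabet $\cX$, and channels
\begin{equation}\label{eq:cq}
\cN(\cdot)=\sum_{x\in\cX}\langle x|\cdot|x\rangle\,\nu_x,\qquad
\cM(\cdot)=\sum_{x\in\cX}\langle x|\cdot|x\rangle\,\mu_x,\qquad
\supp\nu_x\subseteq\supp\mu_x,
\end{equation}
with output system $B$. If the support condition fails, the optimal type~II error is zero for large $n$.

The symbols $c$ and $C$ denote positive constants that depend only on the channels and $\varepsilon$, and that may change from line to line. The same applies to the constants in $O(\cdot)$, $\Theta(\cdot)$, and $\asymp$. We always take $n$ sufficiently large, and we write
\begin{equation}
L\coloneqq\log n,\qquad k_0\coloneqq\lceil L^4\rceil .
\end{equation}

\subsection{Quantum entropies}

Let $D_x\coloneqq\tr[\nu_x(\log\nu_x-\log\mu_x)]$ and $V_x\coloneqq\tr[\nu_x(\log\nu_x-\log\mu_x)^2]-D_x^2$. Put
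\begin{equation}
D\coloneqq\max_xD_x,\quad\cX_*\coloneqq\{x:D_x=D\},\quad V_-\coloneqq\min_{x\in\cX_*}V_x,\quad V_+\coloneqq\max_{x\in\cX_*}V_x,
\end{equation}
as well as $v_\pm\coloneqq\sqrt{V_\pm}$ and $\cX_\pm\coloneqq\{x\in\cX_*:V_x=V_\pm\}$. We call a letter \emph{commuting} if $[\nu_x,\mu_x]=0$.

Let $\rho=\sum_ip_i|e_i\rangle\langle e_i|$ and $\sigma=\sum_jr_j|e'_j\rangle\langle e'_j|$ be positive semi-definite with $\supp\rho\subseteq\supp\sigma$. Their Nussbaum-Szko\l a weights are $p_i|\langle e'_j|e_i\rangle|^2$. For a real function $u$, define the quasi-entropy
\begin{equation}
F_u(\rho\|\sigma)\coloneqq\sum_{i,j}p_i|\langle e'_j|e_i\rangle|^2\,u\big(\log(p_i/r_j)\big),
\end{equation}
omitting terms of weight zero. Let $Z_x$ be the bounded random variable with $\E\,u(D+Z_x)=F_u(\nu_x\|\mu_x)$ for all $u$. It has mean $D_x-D\le0$ and variance $V_x$.

We smooth functions with the logistic function $g(s)\coloneqq1/(1+e^{-s})$, writing $\widehat u\coloneqq u*g'$. If $u$ is bounded and nondecreasing, then
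\begin{equation}\label{eq:mixture}
\widehat u(s)=u(-\infty)+\int g(s-t)\,du(t).
\end{equation}
For such $u$, a unital positive map $\mathcal P$, and $\omega>0$, we have
\begin{equation}\label{eq:jensen}
\mathcal P\big(\widehat u(\log\omega)\big)\le\widehat u\big(\log\mathcal P(\omega)\big).
\end{equation}
This follows from $g(\log\omega-t)=1-e^t(\omega+e^t)^{-1}$ and Choi's inequality $\mathcal P(X)^{-1}\le\mathcal P(X^{-1})$ for $X>0$ \cite{Choi74}.

\section{Setting for asymptotic channel discrimination}\label{sec:setting}

\subsection{Protocol and Stein quantity}

We allow the general adaptive strategies of \cite{WBHK}, with quantum memories $R_1,\dots,R_n$ of arbitrary size. Both channels measure their input. The operation preceding the $i$th use is therefore described by an instrument $\{\cA_x^{(i)}\}_{x\in\cX}$ from $R_{i-1}B$ to $R_i$, with trivial input for $i=1$. Starting from $\rho_0=\sigma_0=1$, the states under the two hypotheses are
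\begin{equation}
\rho_i=\sum_x\cA^{(i)}_x(\rho_{i-1})\otimes\nu_x,\qquad
\sigma_i=\sum_x\cA^{(i)}_x(\sigma_{i-1})\otimes\mu_x .
\end{equation}
A final test $0\le Q\le I$ has error probabilities $\alpha=1-\tr[Q\rho_n]$ and $\beta=\tr[Q\sigma_n]$. Since $\rho_n\le C^n\sigma_n$, we have $\beta>0$ whenever $\alpha<1$. The quantity of interest is
\begin{equation}
\zeta_n(\varepsilon,\cN,\cM)\coloneqq\sup\Big\{-\tfrac1n\log\beta\ \Big|\ \alpha\le\varepsilon\Big\},
\end{equation}
with the supremum over all strategies.

\subsection{Diffusion approximation}

For $V_+>0$, define the distribution function
\begin{equation}
\Psi(y)\coloneqq
\begin{cases}
\dfrac{2v_+}{v_-+v_+}\,\Phi(y/v_+)&y\le0,\\[2ex]
1-\dfrac{2v_-}{v_-+v_+}\,\Phi(-y/v_-)&y>0,
\end{cases}
\end{equation}
where the second line is $1$ if $v_-=0$. Let $a$ solve $\Psi(-a)=1-\varepsilon$. Explicitly,
\begin{equation}\label{eq:a}
a=\begin{cases}
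v_-\,\Phi^{-1}\Big(\varepsilon\,\dfrac{v_-+v_+}{2v_-}\Big)&\text{if }\varepsilon\le\dfrac{v_-}{v_-+v_+},\\[2ex]
-v_+\,\Phi^{-1}\Big((1-\varepsilon)\dfrac{v_-+v_+}{2v_+}\Big)&\text{otherwise.}
\end{cases}
\end{equation}
The derivative of $\Psi$ is continuous and positive near $-a$. If $V_+=0$, we set $a=0$. In all cases we define the remainder $\cR_n$ by
\begin{equation}\label{eq:remainder}
n\,\zeta_n(\varepsilon,\cN,\cM)=nD+a\sqrt n+\cR_n .
\end{equation}

Put $U_k(s)\coloneqq\Psi(s/\sqrt k)$ and, when $V_->0$, put $q_k\coloneqq U_k'+n^{-10}$. Let $V(s)\coloneqq V_+$ for $s<0$ and $V(s)\coloneqq V_-$ for $s\ge0$. The following estimates are proved in Appendix~\ref{app:taylor}.

\begin{lemma}\label{lem:taylor}
Let $V_->0$, $k_0\le k\le2n$, and $s\in\mathbb R$.
\begin{enumerate}[(a)]
\item We have $U_k''(s)=-sU_k'(s)/(kV(s))$ and
\begin{equation}
(U_k'')^2/U_k'\le C\tfrac Lk\,q_k,\qquad|\partial_s\log q_k|\le C\sqrt{L/k},\qquad|\partial_k\log q_k|\le CL/k .
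\end{equation}
\item For $x\in\cX_*$,
\begin{equation}\label{eq:onestep}
\E\,U_k(s+Z_x)-U_{k+1}(s)=\tfrac12\big(V_x-V(s)\big)U_k''(s)+O\big(\tfrac Lk\,q_k(s)\big).
\end{equation}
For $x\notin\cX_*$, the left-hand side is at most $-cU_k'(s)+Cn^{-10}$.
\item The first term on the right of \eqref{eq:onestep} is nonpositive, and
\begin{align}
\E\,U_k(s+Z_x)&\le U_{k+1}(s+CL/k)+n^{-9}&&\text{for all }x,\label{eq:super}\\
\E\,U_k(s+Z_x+CL/k)&\ge U_{k+1}(s)-n^{-9}&&\text{for }x\in\cX_*\text{ with }V_x=V(s).\label{eq:sub}
\end{align}
\end{enumerate}
Parts (a) and (b) also hold, without the assumption $V_->0$, if $V(s)$ is replaced by a constant $V>0$ and $U_k(s)$ by $\Phi(s/\sqrt{kV})$.
\end{lemma}

\section{Amortized inequalities for classical-quantum channels}\label{sec:amort}

\subsection{Meta-converse via a controlled random walk}

Let $w_0\coloneqq\one_{[0,\infty)}$ and $w_{k+1}(s)\coloneqq\max_x\E\,w_k(s+Z_x)$. Thus $w_k(s)$ is the largest probability that a walk started at $s$ ends in $[0,\infty)$ after $k$ adaptively chosen steps. Each $w_k$ is nondecreasing.

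\begin{lemma}[Meta-converse]\label{lem:meta}
For every strategy and every $t\in\mathbb R$, we have $1-\alpha-e^{nD+t}\beta\le\widehat w_n(-t)$.
\end{lemma}

\begin{proof}
Minimizing separately over the entries $\langle e_j'|K|e_i\rangle$ gives
\begin{equation}\label{eq:variational}
\tr\rho-F_{g(\cdot-t)}(\rho\|\sigma)=\min_K\Big\{\tr[\rho(I-K)^\dagger(I-K)]+e^t\tr[\sigma KK^\dagger]\Big\}.
\end{equation}
By the Kadison-Schwarz inequality, the minimum cannot decrease when a channel is applied to $\rho$ and $\sigma$. By \eqref{eq:mixture}, $F_{\widehat u}$ therefore obeys data processing for every bounded nondecreasing $u$. It is also additive on direct sums.

Put $u_i(s)\coloneqq\widehat w_{n-i}(s-iD-t)$, so that $\E\,u_i(s+D+Z_x)\le u_{i-1}(s)$ for all $x$. Then
\begin{align}
F_{u_i}(\rho_i\|\sigma_i)
&\le\sum_xF_{u_i}\big(\cA_x^{(i)}(\rho_{i-1})\otimes\nu_x\,\big\|\,\cA_x^{(i)}(\sigma_{i-1})\otimes\mu_x\big)\\
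&\le\sum_xF_{u_{i-1}}\big(\cA_x^{(i)}(\rho_{i-1})\,\big\|\,\cA_x^{(i)}(\sigma_{i-1})\big)
\le F_{u_{i-1}}(\rho_{i-1}\|\sigma_{i-1}).
\end{align}
The outer inequalities are data processing. The middle one holds because the weights multiply under tensor products. Iterating gives $F_{u_n}(\rho_n\|\sigma_n)\le\widehat w_n(-t)$. Finally, $u_n=g(\cdot-nD-t)$, and the choice $K=Q$ in \eqref{eq:variational} gives $F_{u_n}(\rho_n\|\sigma_n)\ge1-\alpha-e^{nD+t}\beta$.
\end{proof}

\subsection{An operator inequality for noncommuting outputs}

Lemma~\ref{lem:meta} depends only on the laws of the $Z_x$, so it cannot detect noncommutativity. The next inequality, which is in the Heisenberg picture, does detect it. The free function $\theta$ contributes roughly $-\theta'+C\theta^2/\varphi_0$, the expression that occurs in the variational formula for Fisher information. For $\ell\ge0$, write $\gamma_\ell(s)\coloneqq\min\{1,e^{-s},e^{s+\ell}\}$.

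\begin{prop}\label{prop:strong}
Fix a letter $x$. There are a constant $C$, a finite set $\mathcal Z\subset\mathbb R$, and a real function $\kappa$ satisfying
\begin{equation}\label{eq:kappa}
|\kappa(s)|\le Ce^{-|s|},\qquad\int\kappa=0,\qquad\int s\,\kappa(s)\,ds=1\ \text{ if $x$ is noncommuting},
\end{equation}
with the following property.

Let $u$ be a distribution function with continuous density $\varphi>0$, and let $\ell\ge0$ and $\varphi_0>0$. Let $\theta$ be a continuous, compactly supported function such that $|\theta|\le\varphi_0/C$, and such that $\varphi\ge\varphi_0$ within distance $C$ of $\supp\theta$. Put $\Delta(t)\coloneqq\max_{z\in\mathcal Z}|\sqrt{\varphi(t-z)}-\sqrt{\varphi(t)}|$ and
\begin{equation}\label{eq:Gamma}
\Gamma\coloneqq\E\,\widehat u(\cdot+Z_x)+\kappa*\theta+\frac C{\varphi_0}\,\gamma_0*\theta^2+C\,\gamma_\ell*\Delta^2+Ce^{-\ell/2}.
\end{equation}
Then, for every system $R$ and every $\omega>0$ on $RB$,
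\begin{equation}
\tr_B\big[\nu_x\,\widehat u(\log\omega)\big]\le\Gamma(\log\omega'),\qquad\text{where }\ \omega'\coloneqq e^D\tr_B[\mu_x\omega].
\end{equation}
\end{prop}

\begin{proof}
By \eqref{eq:jensen} we may compress $B$ to $\supp\mu_x$. We drop the index $x$ and write $\nu=\sum_ip_i|e_i\rangle\langle e_i|$ and $\mu=\sum_jr_j|e_j'\rangle\langle e_j'|$, with complete bases and all $r_j>0$. Let $\tilde p_i\coloneqq p_i$ if $p_i>0$, and $\tilde p_i\coloneqq1$ otherwise. Fix a unit vector $\psi$ in $R$, and write $\langle\cdot\rangle$ for the expectation in $\psi$. Define
\begin{gather}
W\coloneqq\log\omega,\qquad W'\coloneqq\log\omega',\qquad Y_i\coloneqq\log\tilde p_i-\log\mu-D,\qquad H_i\coloneqq W'+Y_i,\\
\xi_i\coloneqq\sqrt{\tilde p_i}\,\psi\otimes e_i,\qquad y_i(t)\coloneqq e^{t/2}(e^{H_i}+e^t)^{-1}\xi_i,\qquad
A_i\coloneqq\begin{cases}\omega-e^{H_i}&p_i>0,\\ \omega&p_i=0,\end{cases}\\
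\varrho_i(t)\coloneqq\langle A_iy_i|(\omega+e^t)^{-1}|A_iy_i\rangle,\qquad\varrho\coloneqq\sum_i\varrho_i .
\end{gather}
The operators $W'$ and $Y_i$ act on different systems and commute. Let $\mathcal Z$ be the set of all eigenvalues of the $Y_i$. From $\omega\le|B|\tr_B[\omega]\otimes I$ and $\mu>0$ we obtain
\begin{equation}\label{eq:domination}
\omega\le C\omega',\qquad-C\omega'\le A_i\le C\omega'.
\end{equation}

\emph{Step 1: resolvent expansion.} For $p_i>0$, the resolvent identity applied twice gives
\begin{equation}
\langle\xi_i|g(W-t)-g(H_i-t)|\xi_i\rangle=\langle y_i|A_i|y_i\rangle-\varrho_i(t).
\end{equation}
For $p_i=0$ the right-hand side is nonnegative, since $\omega\ge\omega^2(\omega+e^t)^{-1}$. Summing over $i$ and integrating against $\varphi$ yields
\begin{equation}\label{eq:step1}
\Xi\coloneqq\big\langle\tr_B[\nu\,\widehat u(W)]-\E\,\widehat u(W'+Z)\big\rangle\le\int\varphi\Big(\sum_i\langle y_i|A_i|y_i\rangle-\varrho\Big)dt .
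\end{equation}

\emph{Step 2: the linear term nearly cancels.} Let $\eta_i(t)\coloneqq\sqrt{\varphi(t-Y_i)}\,y_i(t)$ and $\chi(t)\coloneqq\sqrt{\varphi(t)}\,e^{t/2}(\omega'+e^t)^{-1}\psi$. Expanding $e_i$ in the basis $\{e'_j\}$ gives
\begin{equation}
\eta_i(t+\log\tilde p_i-D)=e^{D/2}\sum_j\sqrt{r_j}\,\langle e_j'|e_i\rangle\,\chi(t+\log r_j)\otimes e_j' .
\end{equation}
The matrix $(\langle e'_j|e_i\rangle)$ is unitary, so the definition of $\omega'$ gives $\sum_i\int\langle\eta_i|\omega|\eta_i\rangle=\int\langle\chi|\omega'|\chi\rangle$. The same expansion gives $\int\langle\eta_i|e^{H_i}|\eta_i\rangle=\tilde p_i\int\langle\chi|\omega'|\chi\rangle$. Since $\sum_ip_i=1$, we conclude that
\begin{equation}
\sum_i\int\langle\eta_i|A_i|\eta_i\rangle\,dt=0 .
\end{equation}
Write $\eta_i=\sqrt\varphi\,y_i+b_i$. By \eqref{eq:domination},
\begin{equation}\label{eq:linear}
\sum_i\int\varphi\,\langle y_i|A_i|y_i\rangle\,dt\le\sum_i\int\Big(2\sqrt\varphi\,|\langle A_iy_i|b_i\rangle|+C\langle b_i|\omega'|b_i\rangle\Big)dt .
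\end{equation}
For every function $f\ge0$,
\begin{equation}
\langle b_i|f(W')|b_i\rangle\le C\Delta(t)^2\big\langle f(W')\,e^t(\omega'+e^t)^{-2}\big\rangle,
\end{equation}
and the same bound holds for $y_i$ without the factor $\Delta^2$. In particular, $\langle y_i|\omega'|y_i\rangle\le C$ and $\langle b_i|\omega'|b_i\rangle\le C\Delta^2\langle\gamma_\ell(W'-t)\rangle$. Let $P$ be the spectral projection onto $\{W'\ge t-\ell\}$. Cauchy-Schwarz and \eqref{eq:domination} give
\begin{align}
|\langle A_iy_i|Pb_i\rangle|^2&\le\varrho\,\langle Pb_i|\omega+e^t|Pb_i\rangle\le C\varrho\,\Delta^2\langle\gamma_\ell(W'-t)\rangle,\\
|\langle A_iy_i|(I-P)b_i\rangle|^2&\le C\langle y_i|\omega'|y_i\rangle\,\langle b_i|(I-P)\omega'|b_i\rangle\le C\Delta^2e^{-\ell}.
\end{align}
Insert these bounds into \eqref{eq:linear}, and use the arithmetic-geometric mean inequality and $\int\sqrt\varphi\,\Delta\le2|\mathcal Z|$. Then \eqref{eq:step1} becomes
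\begin{equation}\label{eq:step2}
\Xi\le-\frac12\int\varphi\varrho\,dt+C\big\langle(\gamma_\ell*\Delta^2)(W')\big\rangle+Ce^{-\ell/2}.
\end{equation}
For a commuting letter this proves the proposition, with $\kappa=0$.

\emph{Step 3: a lower bound on $\varrho$.} The vector $e^{t/2}(\omega+e^t)^{-1}A_iy_i$ has squared norm at most $\varrho(t)$. It equals
\begin{equation}
\big(g(W-t)-g(H_i-t)\big)\xi_i\ \text{ if }p_i>0,\qquad g(W-t)\big(1-g(H_i-t)\big)\xi_i\ \text{ if }p_i=0 .
\end{equation}
Let $\cF$ be the space of finite real sums $\sum_lc_l\,g(\cdot-t_l)$ with $\sum_lc_l=0$. Its elements are $O(e^{-|s|})$, so each is dominated by a multiple of any fixed translate of $g$. Abbreviate $f[X]\coloneqq f(X-t)$. For the finitely many $f_1,f_2\in\cF$ used below, it follows that
\begin{align}
\|(f_1[W]-f_1[H_i])\xi_i\|&\le CN(t)&&\text{if }p_i>0,\label{eq:v1}\\
\|f_1[W]f_2[H_i]\xi_i\|&\le CN(t)&&\text{if }p_i=0,\label{eq:v2}\\
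\|f_1[H_i]\xi_i\|&\le CM(t)&&\text{for all }i.\label{eq:v3}
\end{align}
Here $M(t)^2\coloneqq\langle\gamma_0(W'-t)\rangle$ and $N(t)^2\coloneqq\sum_{t'\in\mathcal T}\varrho(t+t')$, where $\mathcal T$ is the finite set of shifts $t_l$ that occur.

Now let $[\nu,\mu]\ne0$. Then there are indices with $p_i>p_{i'}$ and $\langle e_i|\log\mu|e_{i'}\rangle\ne0$. Put $\tau\coloneqq\log(\tilde p_{i'}/\tilde p_i)$, so that $H_{i'}=H_i+\tau$, and let $f\coloneqq g-g(\cdot-1)>0$. We claim that
\begin{equation}\label{eq:bracket}
\big|\langle\xi_i|\Pi[H_i]|\xi_{i'}\rangle\big|\le C(NM+N^2)
\end{equation}
for a fixed real function $\Pi(s)=O(e^{-|s|})$ with $\int\Pi>0$.

Suppose first that $p_{i'}>0$, so that $\tau\ne0$. Take $\tilde f\coloneqq f(\cdot-\tau)$ and $\Pi\coloneqq f^2-f(\cdot-\tau)f(\cdot+\tau)$. Then $\int\Pi>0$ by strict Cauchy-Schwarz, and
\begin{equation}
\langle\xi_i|\Pi[H_i]|\xi_{i'}\rangle=\big\langle f[H_i]\xi_i\big|\tilde f[H_{i'}]\xi_{i'}\big\rangle-\big\langle\tilde f[H_i]\xi_i\big|f[H_{i'}]\xi_{i'}\big\rangle .
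\end{equation}
The right-hand side vanishes if $H_i$ and $H_{i'}$ are both replaced by $W$. Hence \eqref{eq:v1} and \eqref{eq:v3} give \eqref{eq:bracket}.

Suppose next that $p_{i'}=0$. Take $\tilde f\coloneqq f(\cdot-2)$ and $\Pi\coloneqq f\tilde f\,f(\cdot+\tau)>0$. As a rational function of $e^s$, the product $f\tilde f$ has four simple poles and vanishes at $0$ and $\infty$. Partial fractions show that $f\tilde f\in\cF$. By \eqref{eq:v1} and \eqref{eq:v3},
\begin{equation}
\langle\xi_i|\Pi[H_i]|\xi_{i'}\rangle=\big\langle\tilde f[W]\xi_i\,\big|\,f[W]f[H_{i'}]\xi_{i'}\big\rangle+O(NM).
\end{equation}
The first vector has norm $O(M+N)$, and the second has norm $O(N)$ by \eqref{eq:v2}. This proves \eqref{eq:bracket} in both cases.

The left-hand side of \eqref{eq:bracket} equals $|\langle\kappa_0(W'-t)\rangle|$, where $\kappa_0(s)\coloneqq\sqrt{\tilde p_i\tilde p_{i'}}\,\langle e_i|\Pi(s+Y_i)|e_{i'}\rangle$. Since $e_i\perp e_{i'}$,
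\begin{equation}
\int\kappa_0=0,\qquad\int s\,\kappa_0(s)\,ds=\sqrt{\tilde p_i\tilde p_{i'}}\,\langle e_i|\log\mu|e_{i'}\rangle\int\Pi\ne0 .
\end{equation}
Thus $\kappa\coloneqq\operatorname{Re}\big(\kappa_0/\!\int s\kappa_0\big)$ satisfies \eqref{eq:kappa}. Finally,
\begin{equation}
-\langle(\kappa*\theta)(W')\rangle\le C\int|\theta|(NM+N^2)\le\frac{\varphi_0}{2|\mathcal T|}\int_{\supp\theta}N^2+\frac C{\varphi_0}\int\theta^2M^2,
\end{equation}
where we used that $|\theta|/\varphi_0$ is small. The first term on the right is at most $\frac12\int\varphi\varrho$, because $\varphi\ge\varphi_0$ near $\supp\theta$. Also $\int\theta^2M^2=\langle(\gamma_0*\theta^2)(W')\rangle$. Together with \eqref{eq:step2}, this proves the proposition, as $\psi$ was arbitrary.
\end{proof}

\section{Converse bounds}\label{sec:converse}

\subsection{Second-order bound}

\begin{prop}\label{prop:second}
We have $\cR_n\le CL^3$. If $V_-=V_+$, then $\cR_n\le CL$.
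\end{prop}

\begin{proof}
By Lemma~\ref{lem:meta}, any $t$ with $\widehat w_n(-t)\le1-\varepsilon-n^{-1/2}$ gives $n\zeta_n\le nD+t+L/2$. Since $\widehat w_n(s)\le w_n(s+L)+1/n$, it suffices to bound $w_n$.

Let $V_-=V_+=V$ and fix $x_*\in\cX_*$. In a controlled walk, replace each step $Z_x$ with $x\notin\cX_*$ by an independent copy of $Z_{x_*}$. The differences $Z_x-Z_{x_*}$ are bounded and have negative mean, so $\E\,e^{c(Z_x-Z_{x_*})}\le1$. By Markov's inequality, their sum exceeds $L/c$ with probability at most $1/n$. The new walk is a martingale with bounded increments of conditional variance $V$. It is constant if $V=0$. If $V>0$, Bolthausen's theorem \cite{Bol82} bounds the Kolmogorov distance of its total increment from the normal law of variance $nV$ by $CL/\sqrt n$. In either case we can take $t=a\sqrt n+CL$.

Let $V_-<V_+$. Inequality \eqref{eq:super} also holds when $V_-=0$, where $U_k(s)=\min\{1,2\Phi(s/\sqrt{kV_+})\}$. Indeed, it is trivial for $s\ge0$. For $s<0$ it follows from the last sentence of Lemma~\ref{lem:taylor} with $V=V_+$, because $\Phi$ is convex on the negative axis. Starting from $w_0\le U_{k_0}(\cdot+L^3)+1/n$ and iterating \eqref{eq:super}, we obtain $w_n\le U_{n+k_0}(\cdot+CL^3)+2/n$. Hence we can take $t=a\sqrt n+CL^3$.
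\end{proof}

\subsection{Third-order bound}

\begin{prop}\label{prop:third}
Let $0<V_-<V_+$, and suppose that $\cX_-$ or $\cX_+$ contains no commuting letter. Then $\cR_n\le-cn^{1/6}$.
\end{prop}

The proof finds an interval of length $n^{1/3}$ on which every letter loses at least $cn^{-7/6}$ in success probability per step. Letters with the preferred variance lose through Proposition~\ref{prop:strong}, and the others lose through Lemma~\ref{lem:taylor}.

\begin{proof}
If $\cX_-$ has no commuting letter, put $\cX_\sharp\coloneqq\cX_-$ and $\varsigma\coloneqq1$. Otherwise put $\cX_\sharp\coloneqq\cX_+$ and $\varsigma\coloneqq-1$. Let $\delta\coloneqq n^{1/3}$ and $\mathcal I\coloneqq\varsigma\cdot[\delta,2\delta]$. For $s\in\mathcal I$, the optimal letters with $V_x=V(s)$ are exactly those in $\cX_\sharp$.

\emph{Step 1: a perturbation of $U_k$.} Fix a smooth function $d_0\ge0$ with $d_0(y)=|y-3/2|$ outside $(1,2)$. Put $\lambda\coloneqq2|a|+4$ and $\lambda'\coloneqq\lambda^2/V_-$. For $k_0\le k\le2n$, define
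\begin{equation}
h_k(s)\coloneqq e^{-\lambda'k/n}\bigg(\lambda\Big(\frac kn-\frac12\Big)-\frac{\delta\,d_0(\varsigma s/\delta)}{\sqrt n}\bigg)_+^4,\qquad u_k\coloneqq U_k-\eta'n^{-1/3}h_k .
\end{equation}
The constant $\eta'\in(0,1)$ is chosen below. The function $h_k$ vanishes unless $k>n/2$ and $|s|\le2\lambda\sqrt n$. It satisfies
\begin{equation}\label{eq:hbounds}
|h_k'|\le Cn^{-1/2},\quad|h_k''|\le Cn^{-5/6},\quad|h_k'''|\le Cn^{-7/6},\quad|\partial_kh_k|\le Cn^{-1},\quad|\partial_k^2h_k|\le Cn^{-2}.
\end{equation}
In the region $\mathcal K\coloneqq\{k\ge n/2-1,\ |s|\le3\lambda\sqrt n\}$ we have $U_k'\asymp n^{-1/2}$ and $|U_k''|\asymp|s|n^{-3/2}$. Together with Lemma~\ref{lem:taylor}(a), this shows that $u_k$ is a distribution function whose density $\varphi_k$ obeys
\begin{equation}\label{eq:density}
\varphi_k\ge\tfrac12U_k',\qquad(\varphi_k')^2/\varphi_k\le C\tfrac Lk\,q_k .
\end{equation}

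Let $z\ge0$ denote the positive part in the definition of $h_k$. For $s\notin\mathcal I$ and $x\in\cX_*$,
\begin{equation}
\partial_kh_k-\tfrac12V_xh_k''=\tfrac1n\,e^{-\lambda'k/n}z^2\big(4\lambda z-\lambda'z^2-6V_x\big)\le0,
\end{equation}
because $4\lambda z-\lambda'z^2\le4V_-$. Taylor's formula, \eqref{eq:hbounds}, and \eqref{eq:onestep} then give, for $x\in\cX_*$,
\begin{equation}\label{eq:perturbed}
\E\,u_k(s+Z_x)-u_{k+1}(s)\le\tfrac12\big(V_x-V(s)\big)U_k''(s)+C\eta'n^{-7/6}\one_{\mathcal I}(s)+C\tfrac Lk\,q_k(s)+Cn^{-3/2}.
\end{equation}
The term with $\eta'$ is absent for $k<n/2-1$. For $k\ge n/2-1$, the first term on the right is at most $-cn^{-7/6}$ in two situations:
\begin{equation}\label{eq:slack}
x\in\cX_*\setminus\cX_\sharp\text{ and }s\in\mathcal I,\qquad\text{or}\qquad x\in\cX_\sharp\text{ and }s\in-\mathcal I .
\end{equation}

\emph{Step 2: the choice of $\theta$.} Fix a $C^2$ function $\theta_0$ that vanishes on $(-\infty,-2]$ and equals $-(3-y)_+^3$ for $y\ge-1$. If $x\in\cX_\sharp$ and $k\ge n/2-1$, let
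\begin{equation}
\theta(s)\coloneqq\varsigma\,\eta\,n^{-5/6}\,\theta_0(\varsigma s/\delta),
\end{equation}
with a constant $\eta\in(0,1)$. Otherwise let $\theta\coloneqq0$. Proposition~\ref{prop:strong} applies with $u=u_k$, $\varphi_0=cn^{-1/2}$, and $\ell=3L$.

The functions $\theta'$ and $\sqrt n\,\theta^2$ have Lipschitz constants $O(n^{-3/2})$. By \eqref{eq:kappa}, the two terms of \eqref{eq:Gamma} that contain $\theta$ therefore sum to $\widehat J+O(n^{-3/2})$, where
\begin{equation}
J\coloneqq-\theta'+C_1\sqrt n\,\theta^2
\end{equation}
and $C_1$ does not depend on $\eta$ or $\eta'$. For $\theta\not\equiv0$ we have $J(s)=\eta n^{-7/6}(-\theta_0'+C_1\eta\theta_0^2)(\varsigma s/\delta)$. If $128C_1\eta\le1$, then $-\theta_0'+C_1\eta\theta_0^2\le-(3-y)_+^2$ for $y\ge-1$. Hence
\begin{equation}
J\le-\eta n^{-7/6}\text{ on }\mathcal I,\qquad J\le C\eta n^{-7/6}\text{ on }-\mathcal I,\qquad J\le0\text{ elsewhere}.
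\end{equation}

Choose $\eta$ small enough that the slack \eqref{eq:slack} absorbs $J$ on $-\mathcal I$. Then choose $\eta'$ small enough that the second term of \eqref{eq:perturbed} is absorbed by $J$ if $x\in\cX_\sharp$, and by \eqref{eq:slack} if $x\in\cX_*\setminus\cX_\sharp$. We obtain
\begin{equation}\label{eq:allletters}
\E\,u_k(s+Z_x)+J(s)\le u_{k+1}(s)+C\tfrac Lk\,q_k(s)+Cn^{-3/2}.
\end{equation}
This also holds for $x\notin\cX_*$. For those letters the perturbation contributes $O(n^{-5/6})$ in $\mathcal K$ and nothing outside, and the term $-cU'_k$ of Lemma~\ref{lem:taylor}(b) absorbs it.

The function $\log q_k$ has Lipschitz constant $O(L^{-3/2})$. Hence $\widehat q_k\asymp q_k$ and $\gamma_\ell*q_k\le CLq_k$, and \eqref{eq:density} gives $\Delta^2\le C\frac Lkq_k$. Convolving \eqref{eq:allletters} with $g'$, we find for every letter that
\begin{equation}\label{eq:Gammabound}
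\Gamma(s)\le\widehat u_{k+1}(s)+C\tfrac{L^2}k\,q_k(s)+Cn^{-3/2}\le\widehat u_{k+1}\big(s+C_2L^2/k\big)+Cn^{-3/2}.
\end{equation}
The last step uses $\widehat u_{k+1}'\ge cq_k(s)-n^{-10}$ on $[s,s+1]$.

\emph{Step 3: backward induction.} Given a strategy with $\alpha\le\varepsilon$, put $T_n\coloneqq Q$ and $\omega_n\coloneqq Q+\beta I>0$. Define
\begin{equation}
T_{i-1}\coloneqq\sum_x\cA_x^{(i)\dagger}\big(\tr_B[\nu_xT_i]\big),\qquad
\omega_{i-1}\coloneqq e^D\sum_x\cA_x^{(i)\dagger}\big(\tr_B[\mu_x\omega_i]\big).
\end{equation}
Then $T_0=1-\alpha$ and $\omega_0=2e^{nD}\beta$. Let $b_0\coloneqq L^3$ and $b_{j+1}\coloneqq b_j+C_2L^2/(k_0+j)$, so that $b_n\le CL^3$. We claim that
\begin{equation}
T_{n-j}\le\widehat u_{k_0+j}(\log\omega_{n-j}+b_j)+\tfrac1n+Cjn^{-3/2}\qquad(0\le j\le n).
\end{equation}
For $j=0$, eigenvalues of $Q$ below $1/n$ need no argument, and the others are covered by $\widehat u_{k_0}(L^3-L)\ge1-1/n$. For the inductive step, apply Proposition~\ref{prop:strong} and \eqref{eq:Gammabound} to $e^{b_j}\omega_{n-j}$ for each letter. Then apply \eqref{eq:jensen} to the unital map $\bigoplus_xX_x\mapsto\sum_x\cA^{(n-j)\dagger}_x(X_x)$.

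The case $j=n$ reads
\begin{equation}\label{eq:end}
\widehat u_{n+k_0}\big(nD+\log(2\beta)+b_n\big)\ge1-\varepsilon-Cn^{-1/2}.
\end{equation}
At $s_1\coloneqq-a\sqrt n+c_1n^{1/6}$ we have $h_{n+k_0}(s_1)\ge e^{-2\lambda'}$. Since $u_{n+k_0}$ has Lipschitz constant $O(n^{-1/2})$,
\begin{equation}
\widehat u_{n+k_0}(s_1)\le1-\varepsilon+\big(Cc_1-\eta'e^{-2\lambda'}\big)n^{-1/3}+Cn^{-1/2}.
\end{equation}
For small $c_1>0$ this is below the right-hand side of \eqref{eq:end}. By monotonicity $nD+\log(2\beta)+b_n\ge s_1$, which gives $-\log\beta\le nD+a\sqrt n-c_1n^{1/6}+CL^3$.
\end{proof}

\section{Classical-quantum channel discrimination}\label{sec:main}

\subsection{Stein bound}

\begin{theorem}\label{thm:main}
Let $\cN$ and $\cM$ be classical-quantum channels with a finite input alphabet, finite-dimensional outputs, and $\supp\nu_x\subseteq\supp\mu_x$ for all $x$. Fix $\varepsilon\in(0,1)$. Let $a$ be given by \eqref{eq:a}, with $a=0$ if $V_+=0$. Then
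\begin{equation}
n\,\zeta_n(\varepsilon,\cN,\cM)=nD+a\sqrt n+\cR_n,
\end{equation}
where the remainder behaves as follows.
\begin{enumerate}[(i)]
\item If $V_-=V_+$, then $\cR_n=O(\log n)$.
\item If $V_-<V_+$, and either $V_-=0$ or each of $\cX_-$ and $\cX_+$ contains a commuting letter, then $\cR_n=O(\log^3n)$.
\item In all other cases, $-Cn^{1/6}\le\cR_n\le-cn^{1/6}$ for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are Propositions~\ref{prop:second} and~\ref{prop:third}. The lower bounds are Propositions~\ref{prop:regular} and~\ref{prop:achieve} below.
\end{proof}

\subsection{The cost of feedback}

Our strategies repeat one letter throughout a block and measure only between blocks. Each decision will cost its description length plus a constant that does not depend on the block length. The constant comes from the following lemma, proved in Appendix~\ref{app:weights}.

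\begin{lemma}\label{lem:weights}
There is a constant $K$ with the following property. For every $x$ and $m$, the states $\nu_x^{\otimes m}$ and $\mu_x^{\otimes m}$ have eigenbases $\{e_i\}$ and $\{e'_j\}$ on $(\supp\mu_x)^{\otimes m}$, with eigenvalues $p_i$ and $r_j$, and there are numbers $\Lambda_j\ge0$, such that $G\coloneqq\log(\Lambda_j/p_i)$ satisfies
\begin{equation}
G\ge0,\qquad\E\,e^{G/2}\le K
\end{equation}
when $(i,j)$ is drawn with probability $p_i|\langle e'_j|e_i\rangle|^2$.
\end{lemma}

A \emph{tariff} is a family $c_k(m)\in[0,\infty]$ with $0<\sum_{m=1}^ke^{-c_k(m)}\le1$ for each $k\le n$. Put $C_0\coloneqq\log|\cX|+2\log K$, and let $Z_x^{(m)}$ be a sum of $m$ independent copies of $Z_x$. Define $P_0\coloneqq\one_{[0,\infty)}$ and
\begin{equation}\label{eq:dp}
P_k(s)\coloneqq\max_{x,\ m:\,c_k(m)<\infty}\E\,P_{k-m}\big(s+Z_x^{(m)}-c_k(m)-C_0\big).
\end{equation}
This is the largest probability of ending in $[0,\infty)$ for a walk that is controlled blockwise and pays the fee $c_k(m)+C_0$ for each block. It is nondecreasing in $s$.

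\begin{lemma}\label{lem:tariff}
For every tariff and every $t\in\mathbb R$, there is a strategy with
\begin{equation}
\beta\le e^{-nD-t},\qquad1-\alpha\ge P_n(-t-2L)-1/n .
\end{equation}
\end{lemma}

\begin{proof}
Consider first a classical process in which each block draws a pair $(i,j)$ as in Lemma~\ref{lem:weights}. A controller sees only the labels $j$. It keeps a score, initially $-t-2L$, and chooses $(x,m)$ as a maximizer in \eqref{eq:dp}. After the block it adds
\begin{equation}
\log(\Lambda_j/r_j)-mD-c_k(m)-C_0=Z_x^{(m)}+G-c_k(m)-C_0
\end{equation}
to the score. Labels with $\Lambda_j=0$ have probability zero and are treated arbitrarily. Since $G\ge0$ and the $P_k$ are nondecreasing, the final score is nonnegative with probability at least $P_n(-t-2L)$.

The running product of the factors $e^{G/2}/K$ is a supermartingale. Hence $\sum(G-2\log K)\le2L$ except with probability $1/n$. Let $h$ be the sequence of decisions $(x,m)$, and let $|h|\coloneqq\sum(c_k(m)+\log|\cX|)$. The tariff condition gives $\sum_he^{-|h|}\le1$. Write $\mathbf i,\mathbf j$ for the strings of labels, and $p_{\mathbf i},r_{\mathbf j}$ for the products of eigenvalues. We have shown that
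\begin{equation}\label{eq:event}
r_{\mathbf j}\le p_{\mathbf i}\,e^{-nD-t-|h|}
\end{equation}
holds with probability at least $P_n(-t-2L)-1/n$.

The quantum strategy stores all outputs. Given the earlier decisions, the next decision is a function of the labels $j$ of the stored blocks. The strategy measures this function projectively, and nothing else. For a complete sequence $h$, the unnormalized final states are $K_h\rho_hK_h$ and $K_h\sigma_hK_h$. Here $\rho_h$ and $\sigma_h$ are the product output states, and $K_h$ projects onto the span of those $e'_{\mathbf j}$ for which $\mathbf j$ leads to $h$.

Let $K_{h,\mathbf i}\le K_h$ project onto those $e'_{\mathbf j}$ that also satisfy \eqref{eq:event}. Given $h$, the test $Q_h$ is the projection onto the span of the vectors $K_{h,\mathbf i}\,e_{\mathbf i}$. Projecting $K_he_{\mathbf i}$ onto the single direction $K_{h,\mathbf i}\,e_{\mathbf i}$ shows that
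\begin{equation}
1-\alpha=\sum_{h,\mathbf i}p_{\mathbf i}\|Q_hK_he_{\mathbf i}\|^2\ge\sum_{h,\mathbf i}p_{\mathbf i}\|K_{h,\mathbf i}\,e_{\mathbf i}\|^2 .
\end{equation}
The right-hand side is the classical probability of \eqref{eq:event}.

For the type~II error, orthonormalize the vectors $K_{h,\mathbf i}\,e_{\mathbf i}$ in order of increasing $p_{\mathbf i}$, as in \cite{Li14}. The projections $K_{h,\mathbf i}$ increase in this order, so the vector produced at step $\mathbf i$, if any, lies in the range of $K_{h,\mathbf i}$. Therefore $\tr[Q_h\sigma_h]\le\sum_{\mathbf i}p_{\mathbf i}\,e^{-nD-t-|h|}=e^{-nD-t-|h|}$. Since $Q_h\le K_h$, summing over $h$ gives the bound on $\beta$.
\end{proof}

We use the lemma in the following form. Suppose that $V_+>0$ and that, for some tariff and some $\Delta_n\ge0$,
\begin{equation}\label{eq:goal}
P_n(s+\Delta_n)\ge\Psi(s/\sqrt n)-Cn^{-1/2}\qquad\text{whenever }|s+a\sqrt n|\le L .
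\end{equation}
Taking $s=-a\sqrt n+L$ and $t=-s-\Delta_n-2L$ then gives $\cR_n\ge-\Delta_n-3L$.

\subsection{Achievability}

\begin{prop}\label{prop:regular}
In case (i) of Theorem~\ref{thm:main} we have $\cR_n\ge-CL$, and in case (ii) we have $\cR_n\ge-CL^3$.
\end{prop}

\begin{proof}
In case (i), use a single block of an optimal letter, with $c_k(k)=0$. If $V_+>0$, the Berry-Esseen theorem gives \eqref{eq:goal} with $\Delta_n=C_0$. If $V_+=0$, then $P_n(C_0)=1$. This case is the known bound for states \cite{TH13,Li14}.

Next let $V_->0$, and let both $\cX_\pm$ contain commuting letters. Use only these two letters, and measure each output in a joint eigenbasis. Keep a score, initially $s_0=-a\sqrt n+1$. For $k=n+k_0-1,\dots,k_0$, at score $s$ use the letter with $V_x=V(s)$ and add $Z_x+CL/k$. Here $D+Z_x$ is the observed log-likelihood ratio. Accept if the final score is at least $-L^3$. By \eqref{eq:sub} and $U_{k_0}\le\one_{[-L^3,\infty)}+1/n$, we have $1-\alpha\ge U_{n+k_0}(s_0)-2/n\ge1-\varepsilon$. Acceptance implies a total log-likelihood ratio of at least $nD-s_0-CL^3$, so $-\log\beta\ge nD-s_0-CL^3$.

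Finally let $0=V_-<V_+$, so that $a>0$. Take $c_k(m)=L$. Let $S$ be the walk without fees that uses a letter of $\cX_+$ and starts at $s+CL$, with $s$ as in \eqref{eq:goal}. By the Koml\'os-Major-Tusn\'ady theorem \cite{KMT}, a centered walk with bounded i.i.d.\ steps can be coupled to a Brownian motion of the same variance within distance $CL$ up to time $n$, except with probability $1/n$. By the reflection principle, $S$ thus reaches $[0,\infty)$ by time $n$ with probability at least $\Psi(s/\sqrt n)-1/n$.

While $S<-L^2$, use a block of length $\lfloor S^2/(C_1L)\rfloor$, truncated at time $n$. Once a block ends with $S\ge-L^2$, finish with one block of a letter in $\cX_-$, for which $Z_x=0$. For large $C_1$, Hoeffding's maximal inequality shows that $S$ reaches $[0,\infty)$ in none of the blocks of the first kind, except with probability $1/n$. Outside this event, the switch occurs before $S$ would have reached $[0,\infty)$.

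To count the blocks, use $(1-y)_+^{1/2}\le1-y/2-y^2/8+C|y|^3$. It shows that each untruncated block multiplies the expectation of $(-S)_+^{1/2}$ by at most $1-c/L$. Hence there are at most $CL^2$ blocks, except with probability $1/n$. Their fees total at most $CL^3$, which proves \eqref{eq:goal} with $\Delta_n=CL^3$.
\end{proof}

\begin{prop}\label{prop:achieve}
If $V_->0$, then $\cR_n\ge-Cn^{1/6}$.
\end{prop}

\begin{proof}
\emph{Step 1: the policy.} Let $k$ be the number of remaining uses and put $k_1\coloneqq n^{1/7}$. For $k<k_1$, allow only one last block, with $c_k(k)=0$. For $k\ge k_1$, put $\delta\coloneqq k^{1/3}$ and allow the lengths $\lceil8^j\delta^2\rceil\le k$, $j\ge0$, at tariff $(j+1)\log2$.

At score $s$ and $k\ge k_1$, use an optimal letter with $V_x=V(s)$. Take the least $j$ for which $\lambda\coloneqq4^j$ satisfies $\lambda\delta\ge\min\{|s|,\sqrt k\}$. The block length $m$ and the fee $\tau$ then obey
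\begin{equation}
m\asymp\lambda^{3/2}\delta^2,\qquad m\le9k^{11/12},\qquad\tau\le C\lambda^{1/4}.
\end{equation}
We also credit the score with $b\coloneqq A_2mk^{-5/6}$, for a constant $A_2$ chosen below. The new score is $s'=s+X-\tau+b$, where $X\coloneqq Z_x^{(m)}$. The credits total at most $A_2\sum_{i\le n}i^{-5/6}\le6A_2n^{1/6}$, and they will be paid for by raising the initial score.

Let $f$ be defined by $f(0)=f'(0)=0$ and $f''(y)=(1+y^2)^{-5/8}$. Then $f\ge0$ and $f'$ is bounded. Let $\chi\ge0$ be smooth, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Put
\begin{equation}
H_k(s)\coloneqq k^{-1/2}f(s/k^{1/3})\,\chi(s/\sqrt k).
\end{equation}
Differentiation gives
\begin{gather}
0\le H_k\le Ck^{-1/3},\qquad|H_k'|\le Ck^{-5/6},\qquad|\partial_kH_k|\le Ck^{-4/3},\label{eq:H1}\\
H_k''(s)\ge k^{-7/6}f''(s/\delta)\,\chi(s/\sqrt k)-Ck^{-4/3}.\label{eq:H2}
\end{gather}
We show that, for suitable constants $A_1$ and $A_2$,
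\begin{equation}\label{eq:submart}
\E\,(U_{k-m}+A_1H_{k-m})(s')\ge(U_k+A_1H_k)(s)-n^{-7}.
\end{equation}
Below, $c$ and $C$ do not depend on $A_1$ or $A_2$. Write $q\coloneqq q_k(s)$ and $\iota\coloneqq\one\{|s|\le\sqrt k\}$.

\emph{Step 2: the change in $U$.} Except with probability $n^{-20}$, all partial sums in the block have modulus at most $L\sqrt m$. We have $L\sqrt m+\tau+b=o(\sqrt{k/L})$ and $m=o(k/L)$. By Lemma~\ref{lem:taylor}(a), the function $q_k$ therefore changes by at most a constant factor along the block.

Let $G_k$ be the Gaussian branch of $U_k$ that contains $s$, extended to $\mathbb R$. Applying \eqref{eq:onestep} to this branch $m$ times gives
\begin{equation}
\E\,G_{k-m}(s+X)\ge U_k(s)-C\tfrac{mL}k\,q-n^{-9}.
\end{equation}
The two branches agree to second order at $0$, so
\begin{equation}
|U_{k-m}-G_{k-m}|(s+X)\le Ck^{-3/2}(|X|-|s|)_+^3 .
\end{equation}
If $j=0$, then $\E|X|^3\le C\delta^3$. If $j\ge1$, then $|s|>\lambda\delta/4$ and
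\begin{equation}
\E(|X|-|s|)_+^3\le\E X^{12}/|s|^9\le Cm^6/(\lambda\delta)^9\le C\delta^3 .
\end{equation}
The expected error from crossing zero is thus at most $Ck^{-1/2}\le Cq$ when $\iota=1$. It is at most $n^{-9}$ when $\iota=0$, by the bound on the partial sums. Including the fee and the credit, we obtain
\begin{equation}\label{eq:changeU}
\E\,U_{k-m}(s')-U_k(s)\ge q\big(cb-C\tau-CmL/k-C\iota\big)-n^{-8}.
\end{equation}

\emph{Step 3: the change in $H$.} Since $\E X=0$,
\begin{equation}
\E\,H_k(s+X)-H_k(s)=\E\Big[X^2\int_0^1(1-y)H_k''(s+yX)\,dy\Big].
\end{equation}
The bound $\E X^4\le Cm^2$ gives $\E[X^2;|X|\le C_1\sqrt m]\ge cm$ for large $C_1$. On this event, if $\iota=1$, we have $|s+yX|\le\min\{C\lambda\delta,2\sqrt k\}$. By \eqref{eq:H2}, the expression above is then at least
\begin{equation}
c\,\iota\,mk^{-7/6}\lambda^{-5/4}-Cmk^{-4/3}\ge c\,\iota\,\lambda^{1/4}k^{-1/2}-Cmk^{-4/3}.
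\end{equation}
For $|s|\le3\sqrt k$ we have $q\asymp k^{-1/2}$, and \eqref{eq:H1} now gives
\begin{equation}\label{eq:changeH}
\E\,H_{k-m}(s')-H_k(s)\ge q\big(c\,\iota\,\lambda^{1/4}-Cmk^{-5/6}-Ck^{-1/3}(\tau+b)\big).
\end{equation}
For $|s|>3\sqrt k$ this is trivial, because $H_k(s)=0$.

If $\iota=0$, then $\lambda\ge k^{1/6}$ and so $\lambda^{1/4}\le mk^{-5/6}$. Hence in all cases $\tau+\iota\le C\iota\lambda^{1/4}+Cmk^{-5/6}$. Add $A_1$ times \eqref{eq:changeH} to \eqref{eq:changeU}. First choose $A_1$ so large that the terms $\iota\lambda^{1/4}$ have a positive total coefficient. Then choose $A_2$ so that the same holds for the terms $mk^{-5/6}$. Since $A_1k^{-1/3}\to0$ and $L/k\le k^{-5/6}$, this proves \eqref{eq:submart}.

\emph{Step 4: the last block.} When $k$ first drops below $k_1$, we have $k\ge k_1/2$. At that time
\begin{equation}
U_k+A_1H_k\le\one_{[-k_1,\infty)}+n^{-2},
\end{equation}
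because $H_k=o(1)$ is supported where $|s|\le3\sqrt k$ and $U_k\le1-c$. If the initial score is $s$, then \eqref{eq:submart} shows that the score at this time is at least $-k_1$ with probability at least $U_n(s)-1/n$. The last block lowers it by at most $Ck_1$. Removing the credits proves \eqref{eq:goal} with $\Delta_n=6A_2n^{1/6}+Ck_1$.
\end{proof}

\section{Consequences and an example}\label{sec:examples}

\subsection{Nussbaum-Szko\l a channels}

Let $\cN_{\rm cl}$ and $\cM_{\rm cl}$ be the classical channels that map $x$ to the distributions $p_i|\langle e'_j|e_i\rangle|^2$ and $r_j|\langle e'_j|e_i\rangle|^2$ built from $\nu_x$ and $\mu_x$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, the difference
\begin{equation}
n\,\zeta_n(\varepsilon,\cN_{\rm cl},\cM_{\rm cl})-n\,\zeta_n(\varepsilon,\cN,\cM)
\end{equation}
is $\Theta(n^{1/6})$ in case (iii), and $O(\log^3n)$ otherwise.
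\end{corollary}

\begin{proof}
The classical pair has the same $D_x$ and $V_x$, and all its letters commute. Apply Theorem~\ref{thm:main} to both pairs.
\end{proof}

\subsection{Parallel strategies}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, let $0<V_-<V_+$. Then the best adaptive value of $-\log\beta$ exceeds the best parallel value by at least $c\sqrt n$ for large $n$.
\end{corollary}

\begin{proof}
For a parallel strategy, the final states are obtained by a common channel from the input string $x^n$, whose law does not depend on the hypothesis, and the corresponding product outputs. Data processing and \eqref{eq:variational} give
\begin{equation}
1-\alpha-e^{nD+t}\beta\le\max_{x^n}\E\,g\Big(\sum_iZ_{x_i}-t\Big).
\end{equation}
Take $t=a'\sqrt n$. Strings with more than $n^{2/3}$ letters outside $\cX_*$ give $o(1)$ by Chebyshev's inequality. The others give at most $\max_\pm\Phi(-a'/v_\pm)+o(1)$ by the Berry-Esseen theorem. Since $\Psi(y)>\max_\pm\Phi(y/v_\pm)$ for all $y$, this maximum is below $1-\varepsilon$ for some $a'<a$. Hence parallel strategies have $-\log\beta\le nD+a'\sqrt n+O(1)$.
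\end{proof}

\subsection{A qutrit example}

Let $\cM$ be the replacer channel with output $\frac17\operatorname{diag}(1,2,4)$. For $x\in[0,\frac12]$, let $\nu_x$ be the pure state with amplitudes $(\sqrt x,\sqrt{1-2x},\sqrt x)$. Then $D_x=\log\frac72$ and $V_x=2x\log^22$. For the alphabet $\{\frac18,\frac12\}$ both letters are optimal and noncommuting, and $v_+=2v_-$. At $\varepsilon=\frac13$ we have $a=0$, so
\begin{equation}
n\,\zeta_n(\tfrac13,\cN,\cM)=n\log\tfrac72-\Theta(n^{1/6}).
\end{equation}
Adding the letter $x=0$ makes $V_-=0$. The coefficient $a$ then becomes positive, and the remainder drops to $O(\log^3n)$.

\section{Conclusion \& Outlook}\label{sec:conclusion}

For finite classical-quantum channels with finite Stein exponent, we have replaced the $o(n)$ term of the strong Stein's lemma by an explicit $\sqrt n$ term and a remainder. The remainder is either at most polylogarithmic or negative of order $n^{1/6}$. The second alternative occurs exactly when $0<V_-<V_+$ and one of the two extreme variances is available only with noncommuting outputs.

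We have not shown that $\cR_n/n^{1/6}$ converges in case (iii), and the constants in our two bounds do not match. We also do not expect the power $\log^3n$ in case (ii) to be optimal. For channels with quantum inputs, the discriminator can control the input coherently, and it would be interesting to know when the $n^{1/6}$ loss persists. The same question arises for timid/bold coding over classical-quantum channels with classical feedback.

\appendix

\section{Estimates for the diffusion approximation}\label{app:taylor}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
Put $y=s/\sqrt k$. The derivative $U_k'(s)$ is a constant multiple of $k^{-1/2}e^{-y^2/(2V(s))}$. This gives the formula for $U_k''$, shows that $U''_k$ is Lipschitz, and yields $\partial_kU_k=\frac12V(s)U_k''$. Further differentiation gives, almost everywhere,
\begin{gather}
|U_k''|\le Ck^{-1/2}|y|\,U_k',\qquad|\partial_k^2U_k|\le Ck^{-3/2}(1+|y|^3)\,U_k',\\
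(U_k'')^2/U_k'+|U_k'''|+|\partial_kU_k'|\le Ck^{-1}(1+y^2)\,U_k' .
\end{gather}
If $y^2\ge C_1L$ with $C_1$ large, then $(1+|y|^3)U_k'\le n^{-10}$. We may therefore replace $|y|$ by $C\sqrt L$ in these bounds, provided that we also replace $U_k'$ by $q_k$ on the right. This proves (a).

Taylor's formula and (a) now give
\begin{equation}
\E\,U_k(s+Z_x)-U_{k+1}(s)=(D_x-D)U_k'+\tfrac12\big(\E Z_x^2-V(s)\big)U_k''+O\big(\tfrac Lk\,q_k\big).
\end{equation}
For $x\in\cX_*$ this is \eqref{eq:onestep}. For $x\notin\cX_*$ the last two terms are $O(L^{-3/2}q_k)$. This proves (b). The same calculation applies to $\Phi(s/\sqrt{kV})$.

For (c), note that $U_k''>0$ and $V(s)=V_+$ for $s<0$, while $U_k''\le0$ and $V(s)=V_-$ for $s\ge0$. This gives the sign. By (a), shifting the argument by $b\in[0,1]$ increases $U_k$ or $U_{k+1}$, at any point within bounded distance of $s$, by at least $b(cq_k(s)-n^{-10})$. A shift by $CL/k$ thus absorbs the error in (b).
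\end{proof}

\section{A highest-weight estimate}\label{app:weights}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
Identify $\supp\mu_x$ with $\mathbb C^d$. Decompose $(\mathbb C^d)^{\otimes m}$ into an orthogonal sum of subspaces that are irreducible under $X\mapsto X^{\otimes m}$, $X\in\mathrm{GL}(d)$. Each summand is invariant under $\nu_x^{\otimes m}$ and $\mu_x^{\otimes m}$, so both eigenbases can be chosen within the summands. Let $\Lambda_j$ be the largest eigenvalue of $\nu_x^{\otimes m}$ on the summand containing $e_j'$. A pair $(i,j)$ of positive probability lies in a single summand, so $G\ge0$. For the moment bound it suffices to show that each summand, with largest eigenvalue $\Lambda$, satisfies
\begin{equation}\label{eq:character}
\sqrt\Lambda\sum_i\sqrt{p_i}\le K\sum_ip_i ,
\end{equation}
where the sums run over that summand.

Suppose first that the eigenvalues $\pi_1,\dots,\pi_d$ of $\nu_x$ are positive. Let $E_{kl}$ be the matrix units in its eigenbasis, acting through the Lie algebra representation. The operator $E_{kl}$ multiplies eigenvalues of $\nu_x^{\otimes m}$ by $\pi_k/\pi_l$. The top eigenspace $\mathcal V$ of the summand is therefore invariant under all $E_{kl}$ with $\pi_k\ge\pi_l$. By irreducibility and the Poincar\'e-Birkhoff-Witt theorem, the summand is spanned by ordered monomials in the remaining $E_{kl}$, applied to $\mathcal V$. Summing geometric series gives
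\begin{equation}
\sum_i\sqrt{p_i}\le\dim\mathcal V\,\sqrt\Lambda\prod_{\pi_k<\pi_l}\Big(1-\sqrt{\pi_k/\pi_l}\Big)^{-1}.
\end{equation}
Since $\sum_ip_i\ge\Lambda\dim\mathcal V$, this proves \eqref{eq:character} with $K$ equal to the product. If $\nu_x$ has zero eigenvalues, replace all of them by the same $\eta>0$ and let $\eta\to0$. The product converges, and both sides of \eqref{eq:character} are continuous. Finally, take the largest $K$ over the letters.
\end{proof}

\end{document}
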